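# THE POOLED PERCEPTRON: MANY KERNEL-BASED CLASSIFIERS ON ONE BUDGET

Claude

*Autonomous unpublished manuscript*

**Abstract.** A kernel-based online classifier that stores $B$ examples can compete with hypotheses of squared norm up to about $B$. Dekel, Shalev-Shwartz and Singer asked how a very large number of such classifiers can make optimal use of one common memory. We determine exactly how many examples this memory must hold. For a family $G$ of competing hypotheses, the answer is the size $d(G)$ of the largest orthonormal system in which every vector receives margin at least 1 from some member of $G$. One deterministic algorithm, told nothing about $G$, has a relative mistake bound whenever $B\ge d(G)$. With a smaller budget, no algorithm has such a bound for all kernels, even if it is told $G$. The number $d(G)$ need not grow with the number of classifiers, whereas dividing the memory among them requires a budget that grows linearly. Given a constant factor of slack in the margin, an efficient randomized algorithm matches, up to a constant, the mistake bound of independent Perceptrons with unlimited memory. We also give two deterministic counterparts, and we show that random removal of examples is universal: on every problem it succeeds with the smallest budget that any margin-based algorithm can use.

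**Key words.** online classification, kernel methods, memory budget, multitask learning, mistake bounds

**AMS subject classifications.** 68T05, 68Q32

## 1. Introduction.

A kernel-based online classifier represents its hypothesis by a set of stored examples, the *active set*. Its memory and its running time both grow with this set. Crammer, Kandola and Singer [6] proposed to cap the size of the active set at a budget $B$. The first mistake bound under such a cap is due to Dekel, Shalev-Shwartz and Singer [7], whose Forgetron competes with hypotheses of norm $O(\sqrt{B/\log B})$. They also showed that norm $\sqrt{B+1}$ is out of reach. The logarithm was removed with randomization by Cesa-Bianchi and Gentile [4] and deterministically by Liao et al. [8]. A single classifier therefore needs a budget of about the squared norm of its competitor.

The Forgetron paper closes with a question on a larger scale. Suppose that $N$ classifiers, perhaps millions, are trained side by side and draw on one memory. What is the best use of that memory?

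One option is to divide it among the classifiers and adjust the shares over time. We will see that this requires a budget of about $\sum_i\|g_i\|^2$ to compete with hypotheses $g_1,\dots,g_N$. The closest earlier work is that of Cavallanti and Cesa-Bianchi [2]. They propose projection-based algorithms for a common active set, and they obtain mistake bounds by combining [4, 7] with the multitask kernel of [3]. That kernel encodes relations among the tasks and must be supplied in advance. For any fixed choice of it, the budget required by these bounds remains linear in $N$ on some families of rank one. Multiclass budget algorithms [14] also share examples among hypotheses, but to our knowledge the budget that sharing requires has not been determined.

In this paper we determine it exactly. We associate with each family $G=(g_1,\dots,g_N)$ an integer $d(G)$, its *demand*. The counterexample of [7] extends to show that a budget below $d(G)$ is insufficient, and we prove that this is the only obstacle. If the competitors have norm at most $U$ and span $r$ dimensions, then $d(G)\le rU^2$, however many they are. The learner does not know their span, and the instances need not lie near it.

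At the exact threshold our constants are exponential. They become small once the budget covers the demand of a constant multiple of $G$. In the example above, $16rU^2$ stored examples suffice for $2L+O(\sum_i\|g_i\|^2+B)$ expected mistakes, where $L$ is the hinge loss of the competitors. Independent Perceptrons with unlimited memory guarantee $2L+\sum_i\|g_i\|^2$.

The main idea is to treat a stored example as a direction in feature space that every classifier may use, and to add directions much more slowly than the classifiers learn. Several ingredients have precedents. Projecting an update onto the span of the active set is the idea of the Projectron [9]. Randomly chosen examples serve as features in the Nyström method [15] and in the work of Balcan, Blum and Vempala [1], who treat independent samples and allow a positive error rate. The demand is similar in spirit to the eluder dimension [10].

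In Sec. 2 we define the problem and prove the lower bound. In Sec. 3 we attain the exact threshold, and in Sec. 4 we present our main algorithm. Sec. 5 and Sec. 6 give two deterministic alternatives. In Sec. 7 we compare random removal with arbitrary removal strategies. Sec. 8 discusses what remains open.

## 2. Problem Setting.

Let $K$ be a kernel with $K(x,x)\le1$ and let $\mathcal H$ be its Hilbert space. We identify an instance $x$ with $K(x,\cdot)$, so that $f(x)=\langle f,x\rangle$ and $\|x\|\le1$. By enlarging $\mathcal H$ we may assume that it is infinite-dimensional.

Before round $t$ the learner holds hypotheses $F_t=(f_{t,1},\dots,f_{t,N})$. It receives an index $i_t$ and an instance $x_t$, predicts the sign of $f_{t,i_t}(x_t)$, and is given the label $y_t\in\{-1,+1\}$. As in [7], the round is a mistake if $y_tf_{t,i_t}(x_t)\le0$. We write $J$ for the set of mistakes in rounds $1,\dots,T$, and $M=|J|$.

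The learner has *budget* $B\ge1$ if it keeps active sets with $I_1=\emptyset$, $I_{t+1}\subseteq I_t\cup\{t\}$ and $|I_t|\le B$, and all $N$ of its hypotheses lie in
$$V_t=\operatorname{span}\{x_s:s\in I_t\}.$$
The budget thus counts stored instances and kernel evaluations. We account for scalar coefficients separately. Throughout, $n=B+1$, $P_t$ is the orthogonal projection onto $V_t$, and $x_t^\perp=x_t-P_tx_t$.

For a family $G=(g_1,\dots,g_N)$ in $\mathcal H$, put
$$\|G\|^2=\sum_i\|g_i\|^2,\qquad \ell_t=\max\{0,\,1-y_tg_{i_t}(x_t)\},\qquad L=\sum_{t\le T}\ell_t .$$
An algorithm is *competitive* with $G$ if $\mathbb EM\le C\,\mathbb EL+C'$ for constants that depend neither on $T$ nor on the adversary. The adversary may see the learner's entire state, but not its future coin tosses.

Our results are stated in terms of the seminorm
$$|e|_G=\max_i|\langle g_i,e\rangle| .$$
The *demand* $d(G)$ is the largest $k$ for which there are orthonormal $e_1,\dots,e_k$ with $|e_j|_G\ge1$ for all $j$. Bessel's inequality gives $d(G)\le\sum_i\lfloor\|g_i\|^2\rfloor$, with equality when the $g_i$ are orthogonal. We also define
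$$u=\max\frac1n\sum_{j=1}^n|e_j|_G ,\qquad u^-=\max\,\min_{j\le n}|e_j|_G ,\tag{2.1}$$
where both maxima are over orthonormal $e_1,\dots,e_n$. They are attained, because it suffices to search a fixed space of dimension $N+n$ containing $G$. Hence
$$B\ge d(G)\iff u^-<1 .$$
We call $u$ the *load* of $G$. For one classifier it equals $\|g\|/\sqrt{B+1}$. In general, the singular value decomposition gives
$$nu=\max_{i_1,\dots,i_n}\operatorname{tr}\Big(\sum_{j=1}^n g_{i_j}g_{i_j}^\top\Big)^{1/2},\tag{2.2}$$
where indices may repeat.

LEMMA 2.1. *Every family $G$ satisfies the following.*

*(i) $(\sqrt2-1)u\le u^-\le u$.*

*(ii) $\|g_i\|\le u\sqrt n$ for all $i$.*

*(iii) If all $g_i$ have norm at most $U$ and lie within distance $\delta$ of one $r$-dimensional subspace, then $u\le U\sqrt{r/n}+\delta$.*

*(iv) $u\sqrt n\le\|g_1\|+\sum_{i<N}\|g_{i+1}-g_i\|$.*

*Proof.* Clearly $u^-\le u$. Take a system attaining $u$, ordered so that $e_1$ has the largest seminorm and $e_2$ the smallest. Replace these two vectors by $(e_1\pm e_2)/\sqrt2$. By the triangle inequality, the new seminorms sum to at least $\sqrt2|e_1|_G$. Maximality gives $|e_2|_G\ge(\sqrt2-1)|e_1|_G\ge(\sqrt2-1)u$, which proves (i).

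For (ii), take all indices equal in Eq. (2.2). For (iii), let $P$ project onto the subspace. Then $|e_j|_G\le U\|Pe_j\|+\delta$ and $\sum_j\|Pe_j\|^2\le r$. For (iv), bound $|e|_G$ by $|\langle g_1,e\rangle|+\sum_i|\langle g_{i+1}-g_i,e\rangle|$ and use $\sum_j|\langle h,e_j\rangle|\le\sqrt n\|h\|$. □

So a family of rank $r$ and norm at most $U$ has demand at most $rU^2$. A family lying on a curve of length $\Lambda$ that starts at the origin has demand at most $\Lambda^2$. More generally, (iii) shows that one finite budget covers all families drawn from a given compact set.

*On the limits of a shared budget.* For the lower bounds, let the instances range over the unit ball of $\mathcal H$, with the inner product as the kernel. The following extends the counterexample of [7].

THEOREM 2.2. *Against any algorithm with budget $B$, even a randomized one that knows $G$, an adversary can force $M=T$ with $L\le\max\{0,1-u^-\}\,T$. In particular, no algorithm is competitive with $G$ if $B<d(G)$.*

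*Proof.* Take $e_1,\dots,e_n$ attaining $u^-$. After changing signs, there are indices $i(j)$ with $\langle g_{i(j)},e_j\rangle\ge u^-$. The adversary uses only the examples $(i(j),e_j,+1)$. On each round some $e_j$ is not active and is therefore orthogonal to $V_t$. The adversary presents that example. □

The threshold does not depend on adaptivity, since a uniformly random $j$ still gives $\mathbb EM\ge T/n$. Nor does it depend on ties. If each instance is negated together with its label by a fair coin, then any default label is wrong on half of the ties.

The same argument bounds every scheme that divides the memory, meaning that classifier $i$ uses only examples that arrived with index $i$. Give classifier $i$ its own counterexample of $\lfloor\|g_i\|^2\rfloor$ vectors. If $B<\sum_i\lfloor\|g_i\|^2\rfloor$, then on every round some classifier lacks one of them, however the shares are adjusted.

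Finally, consider a fixed multitask kernel $\Gamma_{ij}K(x,x')$ with $\Gamma\succ0$ and $\Gamma_{ii}\le1$. Under this kernel $G$ has squared norm $\sum_{i,j}(\Gamma^{-1})_{ij}\langle g_i,g_j\rangle$. For $g_i=\pm g$, the average over the signs is $\operatorname{tr}(\Gamma^{-1})\|g\|^2\ge N\|g\|^2$. Yet each of these families has demand $\lfloor\|g\|^2\rfloor$.

## 3. The Remove-Newest Perceptron.

Our basic step is the *projected update*, performed on a mistake:
$$f_{i_t}\leftarrow f_{i_t}+y_tP_tx_t .\tag{3.1}$$
It stores nothing new. We first bound the part of the data that this update sees, and then the part that it discards.

LEMMA 3.1. *Start from $F=0$ and apply Eq. (3.1) on a set $J'$ of $k$ mistakes of $F$, along which the spaces $V_t$ do not decrease. Then for every $G$,*
$$\sum_{t\in J'}y_t\langle g_{i_t},P_tx_t\rangle\le\|G\|\sqrt k ,\tag{3.2}$$
*and consequently*
$$\sum_{t\in J'}\big(1-\ell_t-|x_t^\perp|_G\big)\le\|G\|\sqrt k .\tag{3.3}$$

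*Proof.* Since $f_{i_t}\in V_t$, we have $y_t\langle f_{i_t},P_tx_t\rangle=y_tf_{i_t}(x_t)\le0$. Each update therefore increases $\|F\|^2$ by at most 1. The left side of Eq. (3.2) equals $\sum_i\langle g_i,f_i\rangle$ for the final $F$, so the Cauchy–Schwarz inequality applies. Eq. (3.3) follows from $1-\ell_t\le y_t\langle g_{i_t},P_tx_t\rangle+|x_t^\perp|_G$. □

LEMMA 3.2. *Let $z_1,\dots,z_k$ be instances with $k\le n$, and let $v_j$ be the component of $z_j$ orthogonal to $z_1,\dots,z_{j-1}$. Then $\sum_j|v_j|_G\le nu$. If $k=n$, then also $\min_j|v_j|_G\le u^-$.*

*Proof.* The $v_j$ are orthogonal and have norm at most 1. So $v_j=a_je_j$ with $a_j\in[0,1]$ for some orthonormal $e_1,\dots,e_n$. Now use Eq. (2.1). □

By Lemma 3.1, a long run of mistakes contains an example that is either noisy or supplies a useful new direction. The learner cannot tell which example this is. The *Remove-Newest* Perceptron of Fig. 3.1 tries each of them in turn, keeping its active set as a stack.

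```
RUN(I, Q):
   create local hypotheses F = 0
   repeat Q times:
      with active set I, predict using F until a mistake occurs, on round t
      update F by Eq. (3.1)
      if |I| < B, call RUN(I ∪ {t}, Q)
```
FIG. 3.1. *The recursive step of the Remove-Newest Perceptron.*

LEMMA 3.3. *Let $Q\ge2$ and $\gamma=1-u^--\|G\|/\sqrt Q$. A call to* RUN$(\emptyset,Q)$ *makes at most $2Q^n$ mistakes. If it terminates, then $G$ suffers loss at least $\gamma$ during the call.*

*Proof.* The number of mistakes is at most $Q+Q^2+\dots+Q^n\le2Q^n$. By Eq. (3.3), every terminated call has, among its own $Q$ mistakes, one that satisfies
$$\ell_t+|x_t^\perp|_G\ge1-\|G\|/\sqrt Q .\tag{3.4}$$
Choose such a mistake $t_1$ in the outermost call. The call that it triggered also terminated, so choose such a mistake $t_2$ there, and continue to $t_n$. The active set on round $t_j$ is $\{t_1,\dots,t_{j-1}\}$. By Lemma 3.2, $|x_{t_j}^\perp|_G\le u^-$ for some $j$. Eq. (3.4) then gives $\ell_{t_j}\ge\gamma$. □

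It remains to choose $Q$ without knowing $G$. Let $k_Q$ count the completed calls to RUN$(\emptyset,Q)$. Whenever no call is running, the algorithm starts one with the least $Q\ge2$ that minimizes $2^QQ^n(k_Q+1)$.

THEOREM 3.4. *For every kernel, the Remove-Newest Perceptron is competitive with every family $G$ such that $d(G)\le B$. Specifically, for any $Q\ge2$ with $\gamma=1-u^--\|G\|/\sqrt Q>0$,*
$$M\le2^QQ^n\,(L/\gamma+1).$$

*Proof.* Such a $Q$ exists because $u^-<1$. Lemma 3.3 gives $k_Q\le L/\gamma$ at all times. Suppose that $s\ge1$ calls with parameter $Q'$ have been started. When the last of them was selected, we had $2^{Q'}Q'^n s\le2^QQ^n(L/\gamma+1)$. These calls therefore make at most $2^{1-Q'}\,2^QQ^n(L/\gamma+1)$ mistakes. Sum over $Q'\ge2$. □

Thm. 2.2 and Thm. 3.4 together show that the required budget is exactly $d(G)$.

## 4. The Pooled Perceptron.

The algorithm of Sec. 3 explores a whole tree of active sets. We now follow a single random branch. The *Pooled* Perceptron of Fig. 4.1 stores each mistake with a small probability and restarts when the memory overflows. We call the period between two restarts an *epoch*.

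```
INPUT: budget B; parameter R ≥ B+1
INITIALIZE: I = ∅; F = 0; p = (B+1)/R
For t = 1, 2, ...
   receive (i_t, x_t), predict with f_{i_t}, receive y_t
   If the round is a mistake
      update F by Eq. (3.1)
      toss a coin that shows heads with probability p
      on heads: if |I| < B, add t to I; otherwise set I = ∅ and F = 0
```
FIG. 4.1. *The Pooled Perceptron.*

The hypotheses can be kept in the Gram–Schmidt basis of the active set and reset lazily by an epoch stamp. This takes $O(NB+B^2)$ scalars. A round then costs $O(B)$ kernel evaluations and $O(B^2)$ arithmetic operations, independently of $N$.

THEOREM 4.1. *Fix $G$ and let $\rho=u+\|G\|/\sqrt R$. If $\rho<1$, then the Pooled Perceptron satisfies*
$$\mathbb EM\le\frac{\mathbb EL+\rho R}{1-\rho}.\tag{4.1}$$
*Moreover, let $\epsilon,\delta\in(0,1]$ and $\Lambda=\log(2/\delta)/\epsilon$. With probability at least $1-\delta$, simultaneously for all $T$,*
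$$M\le L+(1+\epsilon)^2\rho\,\big(M+R+2\Lambda R\big).\tag{4.2}$$

*Proof.* For $t\in J$ let $\xi_t$ indicate heads. Let $E$ be the number of epochs begun. Each completed epoch contains $n$ heads, so
$$E\le1+\frac1n\sum_{t\in J}\xi_t .\tag{4.3}$$
Summing Eq. (3.3) over the epochs and applying the Cauchy–Schwarz inequality gives
$$M-L\le\|G\|\sqrt{EM}+\sum_{t\in J}|x_t^\perp|_G .\tag{4.4}$$
Within an epoch, the active set consists of the earlier examples that drew heads. Lemma 3.2 therefore gives
$$\sum_{t\in J}\xi_t\,|x_t^\perp|_G\le nuE .\tag{4.5}$$

Each coin is tossed after $x_t^\perp$ is determined. Taking expectations in Eq. (4.3) and Eq. (4.5), and using $p=n/R$, we obtain
$$R\,\mathbb EE\le R+\mathbb EM,\qquad \mathbb E\sum_{t\in J}|x_t^\perp|_G\le uR\,\mathbb EE .$$
Also $\sqrt{EM}\le(RE+M)/(2\sqrt R)$. Substituting into Eq. (4.4) gives $\mathbb EM-\mathbb EL\le\rho(\mathbb EM+R)$, which is Eq. (4.1).

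For Eq. (4.2) we may assume $u>0$. Let $X_t=|x_t^\perp|_G/(nu)$, which lies in $[0,1]$ by Lemma 2.1(ii). With sums taken over the mistakes so far, both
$$\exp\Big(\epsilon\sum\xi_t-(e^\epsilon-1)pM\Big)\quad\text{and}\quad\exp\Big((1-e^{-\epsilon})p\sum X_t-\epsilon\sum\xi_tX_t\Big)$$
are nonnegative supermartingales that start at 1. By Ville's maximal inequality, with probability at least $1-\delta$ neither ever exceeds $2/\delta$. The ratios $(e^\epsilon-1)/\epsilon$ and $\epsilon/(1-e^{-\epsilon})$ are at most $1+\epsilon$. So on this event
$$\sum\xi_t\le(1+\epsilon)pM+\Lambda,\qquad p\sum X_t\le(1+\epsilon)(E+\Lambda),$$
where the second bound uses Eq. (4.5).

Put $Y=(1+\epsilon)M+R+2\Lambda R$. The first bound and Eq. (4.3) give $R(E+\Lambda)\le Y$. Hence $\sqrt{EM}\le Y/\sqrt R$ and $\sum|x_t^\perp|_G\le(1+\epsilon)uY$. Now Eq. (4.4) yields $M-L\le(1+\epsilon)\rho Y$, which implies Eq. (4.2). □

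No knowledge of $G$ is needed to set $R$. By Lemma 2.1(ii), the choice $R=Nn/\epsilon^2$ gives $\rho\le(1+\epsilon)u$ for every family. The coefficient of $L$ thus approaches $1/(1-u)$, while Thm. 2.2 rules out any coefficient below $1/(1-(\sqrt2-1)u)$. When a bound on $\|G\|$ is available, we recover the Perceptron bound.

COROLLARY 4.2. *If $u\le1/4$ and $R\ge\max\{n,16\|G\|^2\}$, then $\mathbb EM\le2\,\mathbb EL+R$. On any fixed interval of rounds, the mistakes and the loss in that interval satisfy $\mathbb EM\le2\,\mathbb EL+2R$. The condition $u\le1/4$ holds if $B\ge d(10G)$. It also holds if $G$ has rank $r$, its members have norm at most $U$, and $B\ge16rU^2$.*

*Proof.* Here $\rho\le1/2$, so the first claim follows from Eq. (4.1). From the start of an interval, at most $n/p=R$ mistakes occur in expectation before the next restart, after which the first claim applies. The sufficient conditions follow from Lemma 2.1(i) and (iii). □

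The family may be chosen separately for each interval, with $g_i=0$ for classifiers that are idle during it. In this sense the memory follows the current workload.

We next show that a term of order $NB$ in the remaining storage is unavoidable, however the hypotheses are represented.

THEOREM 4.3. *Let $r=\lfloor n/64\rfloor\ge1$. There is a kernel on at most $4^r$ instances with the following property. If the classifiers of an algorithm are determined by its state, and it is competitive with every family of load at most $1/4$, then it has at least $e^{Nr/8}$ states.*

*Proof.* Let $\mathcal C\subseteq\{\pm1/\sqrt r\}^r$ be a maximal set whose pairwise inner products are at most $1/2$. By Hoeffding's inequality each point excludes at most a fraction $e^{-r/8}$ of the cube, so $|\mathcal C|\ge e^{r/8}$. The instances are the vectors $x_{c,c'}=(c-c')/\|c-c'\|$ for distinct $c,c'\in\mathcal C$, with the linear kernel. By Lemma 2.1(iii), every family $(2c_1,\dots,2c_N)$ with $c_i\in\mathcal C$ has load at most $1/4$.

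Fix such a family. As long as the learner misclassifies some example on which the family has zero loss, the adversary presents one. A competitive learner must eventually reach a state that classifies all these examples correctly. Two different families cannot share such a state, because $\langle2c,x_{c,c'}\rangle\ge1$ while $\langle2c',x_{c,c'}\rangle\le-1$. □

The active instances here occupy only $O(B^2)$ bits. For $N\gg B$, another $\Omega(NB)$ bits are therefore necessary.

The analysis also covers regression, ranking and multiclass prediction. Suppose that the learner predicts the vector $F_t(x_t)\in\mathbb R^N$ and suffers a convex loss $\phi_t$ that is 1-Lipschitz in the maximum norm. Let $a_t$ be a subgradient at the prediction, so that $\|a_t\|_1\le1$. Replace Eq. (3.1) by $f_i\leftarrow f_i-\eta a_{t,i}P_tx_t$ for all $i$, and update and toss the coin on every round.

THEOREM 4.4. *If $\|G\|\le W$ and $\eta=W/\sqrt R$, then*
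$$\mathbb E\sum_{t\le T}\big[\phi_t(F_t(x_t))-\phi_t(G(x_t))\big]\le\Big(u+\frac W{\sqrt R}\Big)(T+R).$$
*On the domain of Thm. 2.2, every algorithm with budget $B$ can be forced to have regret at least $(\sqrt2-1)uT$.*

*Proof.* By convexity, the regret on round $t$ is at most
$$\sum_ia_{t,i}\langle f_{t,i}-g_i,P_tx_t\rangle+|x_t^\perp|_G .$$
Expanding $\|F_t-G\|^2$ as in [16], the first terms sum to at most $W^2/(2\eta)+\eta k/2$ over an epoch of length $k$. As in Thm. 4.1, $\mathbb EE\le1+T/R$, and the second terms have expected sum at most $u(T+R)$. Adding these bounds proves the first claim. For the second, use the adversary of Thm. 2.2 with $\phi_t(\hat y)=-\hat y_{i(j)}$, and apply Lemma 2.1(i). □

Taking $R=T^{2/3}$ shows that, for every family, the optimal long-run regret per round lies between $(\sqrt2-1)u$ and $u$.

## 5. The Pooled Forgetron.

Randomization is not needed for a small coefficient of $L$. In this section we keep the two devices of the Forgetron, shrinking and removal of the oldest example. We add an $N\times N$ matrix $D$ whose entry $D_{ij}$ is the weight that classifier $i$ gives to the examples of classifier $j$. Learning task relations online was proposed in [11], without a budget. Our linear shrinking corresponds to the averaging of restarted learners in [12].

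Number the mistakes $m=1,2,\dots$, and write $z_m=y_mx_m$. Until the $m$'th mistake occurs, the *Pooled Forgetron* uses the hypotheses
$$f_i=\sum_{k=1}^{B}\Big(1-\frac kn\Big)D_{i,\,i_{m-k}}\,z_{m-k},$$
where terms with $k\ge m$ are omitted. Initially $D=0$. On the $m$'th mistake the algorithm adds to $D$ the matrix
$$\Delta_m=\sum_{k=1}^{B}\Big(1-\frac kn\Big)\langle z_m,z_{m-k}\rangle\,\mathbf E_{i_m,\,i_{m-k}},$$
where $\mathbf E_{ij}$ is a matrix unit. There are no parameters besides $B$, and a round costs $O(B)$ kernel evaluations and arithmetic operations.

THEOREM 5.1. *For every $G$, the Pooled Forgetron satisfies*
$$M\le L+\sqrt3\,u\,\big(M+NB\sqrt M\big).$$
*In particular, $M\le2L+\frac32N^2B^2$ if $u\le1/4$.*

The proof requires a structural fact: a family of small load lies close to an ellipsoid of small trace. This is related to Pietsch factorization and to the computation of 2-summing norms with few vectors [13]. We give a direct proof. Below, $\|\cdot\|_{\rm F}$ is the Frobenius norm.

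LEMMA 5.2. *There are a symmetric operator $S$ of finite rank and vectors $c_i,b_i$ such that*
$$g_i=Sc_i+ub_i,\qquad\|c_i\|^2+\|b_i\|^2\le1,\qquad\|S\|_{\rm F}^2\le2nu^2 .$$
*Consequently $|e|_G^2\le\|Se\|^2+u^2\|e\|^2$ for all $e$.*

*Proof.* Assume $u>0$ and work in the span of $G$. Let $A_0=0$ and $A_k=(A_{k-1}^2+gg^\top)^{1/2}$, where at each step $g$ is the member of $G$ that maximizes the trace. By Eq. (2.2), $\operatorname{tr}A_n\le nu$. So some step $k\le n$ increases the trace by at most $u$. Put $A=A_{k-1}$, and note that $\operatorname{tr}A\le nu$.

Fix any member $g$ and let $X=(A^2+gg^\top)^{1/2}-A$. The square root is operator monotone, so $X\succeq0$. The greedy choice gives $\operatorname{tr}X\le u$, and hence $X^2\preceq uX$. Moreover, $gg^\top=AX+XA+X^2$. The operator $C=(2A+u\,\mathrm{Id})^{-1}$ commutes with $A$, and therefore
$$g^\top Cg=\operatorname{tr}(2XAC)+\operatorname{tr}(X^2C)\le\operatorname{tr}\big(X(2A+u\,\mathrm{Id})C\big)=\operatorname{tr}X\le u .$$
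Set $S=(2uA)^{1/2}$, $h=Cg/u$, $c=Sh$ and $b=uh$. Then $Sc+ub=g$ and $\|c\|^2+\|b\|^2=\langle h,g\rangle\le1$. Also $\|S\|_{\rm F}^2=2u\operatorname{tr}A\le2nu^2$. The last claim follows from the Cauchy–Schwarz inequality. □

*Proof of Thm. 5.1.* Assume $M\ge1$. Just before the $m$'th update, $\langle D,\Delta_m\rangle=y_mf_{i_m}(x_m)\le0$. Also $\|\Delta_m\|_{\rm F}\le\sum_k(1-k/n)=B/2$. The final matrix therefore satisfies $\|D\|_{\rm F}\le B\sqrt M/2$.

Take $S,c_i,b_i$ from Lemma 5.2 and let $\Gamma_{ij}=\langle c_i,c_j\rangle$, so that $\|\Gamma\|_{\rm F}\le N$. Put $\alpha=\sum_m\|c_{i_m}\|^2$ and $\beta=\sum_m\|b_{i_m}\|^2$. Then $\alpha+\beta\le M$.

For $s=1,\dots,M+B$, let $Y_s$ be the sum of $z_mc_{i_m}^\top$ over the mistakes with $s-B\le m\le s$. Each mistake appears in $n$ of these sums. Two mistakes at distance $k\le B$ appear together in $n-k$ of them. Hence
$$\sum_s\|Y_s\|_{\rm F}^2\le n\alpha+2n\langle D,\Gamma\rangle\le n\big(\alpha+NB\sqrt M\big).$$
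Repeated use of the Cauchy–Schwarz inequality now gives
$$\begin{aligned}M-L&\le\sum_m\langle g_{i_m},z_m\rangle=\frac1n\sum_s\langle S,Y_s\rangle+u\sum_m\langle b_{i_m},z_m\rangle\\&\le u\sqrt{M+B}\,\Big(\sqrt2\,\sqrt{\alpha+NB\sqrt M}+\sqrt\beta\Big)\\&\le\sqrt3\,u\,\sqrt{M+B}\,\sqrt{M+NB\sqrt M}.\end{aligned}$$
Since $B\le NB\sqrt M$, the first claim follows. If $u\le1/4$, then $\sqrt3u\le7/16$ and $\sqrt3uNB\sqrt M\le M/16+\frac34N^2B^2$. This gives the second claim. □

## 6. A Data-Dependent Removal Scheme.

The Pooled Forgetron is quadratic in $N$, both in scalars and in its additive term. We now remove both costs deterministically, in exchange for a polylogarithmic factor in the load. The removal rule inspects the data, so it also shows that such rules can be immune to the manipulation discussed in [7, Sec. 9].

THEOREM 6.1. *There are an absolute constant $C$ and a deterministic polynomial-time algorithm with budget $B$, keeping $O(NB+B^2)$ scalars between rounds, such that for every $G$,*
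$$M\le L+\|G\|\sqrt M+Cu\log^{5/2}(2N)\,M .$$
*In particular, $M\le2L+2\|G\|^2$ if $Cu\log^{5/2}(2N)\le1/4$.*

We use the following sparsification theorem of Cohen, Nelson and Woodruff [5]. Suppose that $\sum_ja_ja_j^\top$ has operator norm at most 1 and trace at most $k$, where $k\ge1$, and let $0<\epsilon<1$. Then one can find, deterministically and in polynomial time, numbers $s_j\ge0$ with $\|\sum_j(s_j-1)a_ja_j^\top\|\le\epsilon$, at most $C_0k/\epsilon^2$ of which are nonzero. Here $C_0$ is an absolute constant.

LEMMA 6.2. *Let $H\ge1$ and $b\ge36C_0H^2$. Let $\Omega=\sum_jw_jx_jx_j^\top$, with nonnegative weights of total $w>0$. One can find new nonnegative weights of total at most $(1+1/H)w$, at most $b$ of them nonzero, whose operator $\Omega'$ satisfies $\Omega\preceq\Omega'+(18C_0Hw/b)\,\mathrm{Id}$.*

*Proof.* Let $\epsilon=1/(6H)$, $k=b\epsilon^2/C_0\ge1$ and $\lambda=w/k$. Apply the theorem to
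$$a_j=\sqrt{w_j/2}\;\big((\Omega+\lambda\,\mathrm{Id})^{-1/2}x_j,\;w^{-1/2}\big).$$
Both diagonal blocks of $\sum a_ja_j^\top$ have norm at most $1/2$, and the trace is at most $(k+1)/2$, so the hypotheses hold. The two blocks of the conclusion give
$$\sum s_jw_j\le(1+2\epsilon)w,\qquad\sum s_jw_jx_jx_j^\top\succeq(1-2\epsilon)\Omega-2\epsilon\lambda\,\mathrm{Id}.$$
The weights $s_jw_j/(1-2\epsilon)$ are as required. □

*Proof of Thm. 6.1.* Let $H=\lceil\log_2(2N)\rceil$ and $b=\lfloor B/(H+1)\rfloor$. If $b<36C_0H^2$, then $n=O(H^3)$. In that case any algorithm will do, because $M-L\le u\sqrt n\,M$ by Lemma 2.1(ii).

Otherwise we use the standard merge-and-reduce schedule. On a mistake, store $x_t$ with weight 1 and add $y_tx_t$ to $f_{i_t}$. Every $b$ mistakes form a *bucket* of level 0. Whenever the two newest buckets have the same level, merge them into one bucket of the next level and reduce it to at most $b$ instances by Lemma 6.2. Then project every $f_i$ onto the span of all remaining instances. When a bucket reaches level $H$, restart. At most $(H+1)b\le B$ instances are kept between rounds, and a completed epoch contains $R=2^Hb$ mistakes.

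For the analysis, give each mistake a *shadow* $\tilde x_t$, which starts as $x_t$ and undergoes all later projections in its epoch. Then $f_i=\sum_{t:i_t=i}y_t\tilde x_t$. The shadows belonging to a bucket lie in the span of the instances kept in that bucket and in older ones. A merge therefore moves only the shadows of the two merged buckets.

Consider a bucket of level $k$ that represents $m$ mistakes and has weighted operator $\Omega$. We claim that its total weight is at most $(1+1/H)^km\le3m$, and that its shadows satisfy
$$\sum\tilde x_t\tilde x_t^\top\preceq\Omega+\frac{54C_0Hk}{b}\,m\,\mathrm{Id}.\tag{6.1}$$
Both claims are clear at level 0. At a merge, add the two inequalities and apply Lemma 6.2. This gives Eq. (6.1) for the new bucket just before the projection $P$ is applied. Since $P\Omega P=\Omega$, the inequality also holds afterwards.

Let $v_t=(\mathrm{Id}-P)\tilde x_t$ be the displacements at this merge. Since $(\mathrm{Id}-P)\Omega=0$, Eq. (6.1) gives $\sum v_tv_t^\top\preceq O(H^2m/b)\,\mathrm{Id}$. By Lemma 5.2 and $n=O(Hb)$,
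$$\sum|v_t|_G\le\Big(m\sum\big(\|Sv_t\|^2+u^2\big)\Big)^{1/2}=O(H^{3/2}um).$$
Each mistake takes part in at most $H$ merges, so all displacements together contribute $O(H^{5/2}uM)$.

Projections do not increase $\|F\|$. The argument of Lemma 3.1 therefore bounds $\sum y_t\langle g_{i_t},\tilde x_t\rangle$ over an epoch by $\|G\|$ times the square root of its number of mistakes. Hence
$$M-L\le\|G\|\big(\sqrt M+M/\sqrt R\big)+O(H^{5/2}uM).$$
Finally, $\|G\|/\sqrt R\le u\sqrt{Nn/R}=O(u\sqrt H)$, which proves the first claim. The second follows from $\|G\|\sqrt M\le\|G\|^2+M/4$. □

## 7. A Universal Removal Scheme.

The demand is a worst case over instance domains. On a particular domain, a removal strategy tailored to the problem might use fewer examples. We now show that random removal, the rule of [4], succeeds with the same budget, provided that it is applied rarely and combined with projected updates.

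Let $Z$ be any set of triples $(i,x,y)$. We say that a deterministic algorithm *masters* $Z$ with parameters $m$ and $W\ge1$ if, on every sequence drawn from $Z$, it keeps $\|F_t\|\le W$ and has margin below 1 on at most $m$ rounds. This algorithm may know $Z$, and may use unlimited time and auxiliary memory. When $Z$ is finite, any deterministic algorithm with a finite mistake bound yields one that masters $Z$. Indeed, if we feed it only its mistakes, it has finitely many reachable hypotheses, and these can be rescaled.

We change the Pooled Perceptron only in its response to heads. It now sets $F=0$ and adds $t$ to the active set. If the set then has $n$ members, it removes one of them uniformly at random.

THEOREM 7.1. *Suppose that some algorithm with budget $B$ masters $Z$ with parameters $m$ and $W$. Let $O$ be the number of rounds whose example lies outside $Z$. With budget $B$ and $0<p\le1/(4W^2)$, the random removal algorithm satisfies*
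$$\mathbb EM\le2(4Wn)^{m+1}\big(\mathbb EO+2/p\big).$$

*Proof.* Divide the rounds into *phases*, each ending with heads. After round $T$, complete any unfinished phase by presenting the zero vector, which always causes a mistake. Regard these extra examples as lying outside $Z$. Given the past, the number of mistakes in a phase is then geometric with mean $1/p$.

For the analysis, we maintain a copy of the mastering algorithm and a counter $j$. The copy has been fed $j$ examples from $Z$ and had margin below 1 on each, so $j\le m$. All of its active examples are active in our algorithm. A fresh copy with $j=0$ satisfies these conditions at any time.

Condition on the start of a phase, and let $F^*$ be the hypotheses of the copy. They lie in the span of our active set. Suppose that the phase has $k$ mistakes, and that $F^*$ has margin below 1 on $X$ of them. Its margin is always at least $-W$, so Eq. (3.2) applied to $F^*$ gives $k-(1+W)X\le W\sqrt k$. Therefore
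$$\mathbb EX\ge\frac{1/p-W/\sqrt p}{2W}\ge\frac1{4Wp}.$$
Each mistake has its own coin. The phase thus ends on one of these $X$ examples with probability $p\,\mathbb EX\ge1/(4W)$.

Call the phase *noisy* if its last example lies outside $Z$. If the last example lies in $Z$ and is one of the $X$ examples, feed it to the copy. The copy keeps at most $B$ examples, so with probability at least $1/n$ our removal spares all of them. In that case increase $j$ by one. In every other case restart the copy with $j=0$. It follows that, with conditional probability at least $q=1/(4Wn)$, the phase is noisy or increases $j$.

Define $\Psi(0)=0$ and $\Psi(j+1)=(\Psi(j)+1)/q$, and let $C=\Psi(m+1)\le2q^{-(m+1)}$. If $j'$ is the counter after the phase, then
$$\mathbb E\big[\Psi(j')+C\cdot\mathbf 1\{\text{noisy}\}\big]\ge q\,\Psi(j+1)=\Psi(j)+1 .$$
Sum this over the phases that begin by round $T$. Their expected number is at most $C(1+\nu)$, where $\nu$ is the expected number of noisy phases. It is also at least $p\,\mathbb EM$. Only the last phase can end after round $T$, so $\nu\le p\,\mathbb EO+1$. Combining these three bounds proves the theorem. □

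## 8. Discussion.

We have shown that the number of examples needed by many kernel-based classifiers is governed by the joint geometry of their competitors. The threshold is exactly the demand $d(G)$, and the learner needs no advance knowledge of how the classifiers are related. For general Lipschitz convex losses, the load determines the long-run price of the budget to within a factor of $1+\sqrt2$. Table 8.1 summarizes the mistake bounds.

| Algorithm | Randomized | Condition | Mistake bound |
|---|---|---|---|
| Any | allowed | $B<d(G)$ | none possible |
| Remove-Newest Perceptron | no | $B\ge d(G)$ | $C(L+1)$, with $C$ exponential |
| Pooled Perceptron, $R$ tuned | yes | $u\le1/4$ | $2L+\max\{n,16\Vert G\Vert^2\}$ in expectation |
| Pooled Forgetron | no | $u\le1/4$ | $2L+\frac32N^2B^2$ |
| Data-dependent removal | no | $u\le c/\log^{5/2}(2N)$ | $2L+2\Vert G\Vert^2$ |

TABLE 8.1. *Guarantees for $N$ classifiers that share $B$ examples. Here $c$ is an absolute constant.*

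Three questions remain open. First, the constants in Thm. 3.4 and Thm. 7.1 are exponential, so these theorems identify the right budget without giving practical algorithms at that budget. We do not know whether Thm. 7.1 holds with polynomial constants for some algorithm with a moderately larger budget.

Second, each of the deterministic algorithms in Sec. 5 and Sec. 6 loses something relative to the Pooled Perceptron. It is open whether one deterministic algorithm can match it in budget, scalars and mistakes at once.

Third, Thm. 4.3 is a worst case over families of small load. For a family of rank $r$, the Pooled Perceptron replaces about $U^2$ instances per classifier by about $rU^2$ scalars per classifier. This saves memory when instances are large. Whether an efficient learner can manage with close to $r$ scalars per classifier is open.
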